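# Information, direction, and the shape of the version space

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask where the information gained by a query goes. For linear threshold concepts with $d$ parameters and a bounded prior density, we show that the directions and information gains of $n$ queries determine the shape of the version space up to a factor of order $n^{d-1}$, whatever strategy chose the queries. The shape is that of an ellipsoid computed by a rank-one recursion, and the exponent $d-1$ is optimal. The recursion gives the prediction error for all distributions of test directions at once. In particular, bisection is optimal, up to a polynomial factor, along every sequence of query directions.

## 1 Introduction

The progress of a learner who asks questions can be measured in two ways. *Information gain* records how much of the version space has been eliminated. *Prediction error* records how far apart the surviving hypotheses are. The first depends on volume and the second on shape. What must be known about a sequence of queries, besides their information gains, in order to determine the prediction error? And when maximally informative queries predict badly, would less informative ones have done better?

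Choosing queries by information is an old proposal [Lin56, Mac92]. Freund, Seung, Shamir and Tishby [FSST93, FSST97] showed that it can fail: in a two-dimensional high-low game, one bit can be gained from every query while the error stays bounded away from zero. They also showed that, for the committee filter of [SOS92], a positive lower bound on the gain forces the error to decay exponentially. Their theorem is an upper bound for one algorithm. Later work bounds the number of queries used by greedy splitting [Das04, Now11], proves greedy rules optimal when the loss is itself an entropy [JFS12], or replaces information by a diameter criterion [TD17].

The work closest to ours in method concerns *contextual search*, in which an adversary supplies the direction of each cut and the learner places it [LPV18]. Paes Leme and Schneider [PS18] follow the intrinsic volumes of the version space. Liu, Paes Leme and Schneider [LPS21] follow the volume of its sum with a ball. These papers bound the total loss of particular rules against the worst sequence of directions. We know of no earlier result that determines the error produced by a given sequence under an arbitrary rule.

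We give such a result, and show that the missing data are just the directions of the queries. The main new step is to replace the fixed ball of [PS18, LPS21] by an ellipsoid that each query squeezes by the amount of information gained.

We use the Bayesian model and the concept class of [FSST93, section 4.1]. Let $B$ be the unit ball of $\mathbf R^d$, where $d\ge2$, and let $\kappa_d$ be its volume. A concept $w\in B$ labels the input $(x,t)$ positive if $w\cdot x>t$ and negative otherwise. We call $x\ne0$ the *direction* and $t$ the *threshold*. The target $w$ is drawn from a prior $\mathcal P$ on $B$. The prior is *$\Lambda$-bounded* if it has a density that is at most $\Lambda/\kappa_d$.

A *strategy* chooses each query $(x_k,t_k)$ using the earlier labels and auxiliary randomness independent of $w$. This covers constructed queries, the committee and other filters, and directions chosen by an adversary who watches the labels. We write $K_n$ for the intersection of $B$ with the closed halfspaces given by the first $n$ labels. Let $\chi_k$ be the posterior probability, just before query $k$, of the label that is then received. The *information gain* of the query is $g_k=-\log_2\chi_k$.

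Test inputs have a direction drawn from a distribution $\nu$ on $B\setminus\{0\}$ and an independent threshold uniform on $[-1,1]$. The prediction error of a Gibbs learner after $n$ queries is

$$\epsilon_n(\nu)=\tfrac12\,\mathbb E\,|x\cdot(h-h')|, \tag{1}$$

where $x\sim\nu$ and $h,h'$ are drawn independently from the posterior. No predictor has posterior error below $\epsilon_n(\nu)/2$, because $\min(\chi,1-\chi)\ge\chi(1-\chi)$.

In section 2 we pass from the high-low game to the definition of the ellipsoid. In section 3 we prove that the ellipsoid tracks the version space and the prediction error. In section 4 we deduce the near-optimality of bisection, show that our exponent is optimal, and give a bound suited to high dimensions. Section 5 lists what remains open.

## 2 Query directions and the high-low game

In the $d$-dimensional high-low game the prior is uniform on a box, and every direction is a coordinate vector. A query along the $i$th coordinate multiplies the $i$th side of the box by $\chi_k=2^{-g_k}$ and leaves the other sides alone. The shape of the version space is therefore found by keeping one account of information for each coordinate.

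For general directions the version space acquires many faces, and this bookkeeping is no longer exact. It can, however, be carried out exactly on an ellipsoid.

### The information ellipsoid

**Start from $\Sigma_0=I$. After query $k$, set**

$$\Sigma_k=\Sigma_{k-1}-(1-\chi_k^2)\,\frac{\Sigma_{k-1}x_kx_k^{T}\Sigma_{k-1}}{x_k^{T}\Sigma_{k-1}x_k},\qquad E_k=\Sigma_k^{1/2}B. \tag{2}$$

We say that $E_k$ is $E_{k-1}$ *squeezed along $x_k$ by the factor $\chi_k$*. Write $\mathrm{wd}(K,x)=\max_{z,z'\in K}x\cdot(z-z')$ for the width of $K$ along $x$. Then $\mathrm{wd}(E_k,x)=2\sigma_k(x)$, where $\sigma_k(x)=\sqrt{x^T\Sigma_kx}$. A squeeze multiplies both the volume and the width along $x_k$ by $\chi_k$, and $E_k\subset E_{k-1}$. The error predicted by the ellipsoid is

$$\hat\epsilon_n(\nu)=\int\sigma_n(x)\,d\nu(x). \tag{3}$$

The form of (2) is classical. It is the covariance update of a Gaussian prior after a Gaussian measurement with signal-to-noise ratio $4^{g_k}-1$, which carries $g_k$ bits. Related updates occur in the ellipsoid method [Sho77], where a central cut removes only about $1/d$ bits of volume from an enclosing ellipsoid. They also occur in one-bit Kalman filtering [RGR06], where a Gaussian approximation of the posterior gives the coefficient $2/\pi$. For a bisecting query, (2) has the coefficient $3/4$ and credits the whole bit.

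Unlike the high-low accounts, (2) depends on the order of the queries. In the plane, spend $m$ bits along $(1,0)$, then $m$ bits along $(0,1)$, then $2m$ bits along $(1,1)$. The resulting semi-axes are $2^{-m}$ and $2^{-3m}$.

Now move the last block to the front. After two blocks, $\sigma(1,1)=O(2^{-2m})$ and $\sigma(1,0)\le2^{-m}$. Since $\sigma$ is a norm, $\sigma(0,1)=O(2^{-m})$. The remaining block makes this $O(2^{-2m})$, so both semi-axes are $O(2^{-2m})$. The same directions and gains have produced twice the exponent. We next show that the true version space behaves in the same way.

## 3 The information ellipsoid: shape and prediction

Nothing in (2) keeps $E_n$ close to $K_n$ from one query to the next. A single cut can change the ratio of their widths by a constant factor or more, so one might expect an exponential discrepancy after $n$ cuts.

To see why this does not happen, consider a mixed volume of the two bodies, and compare its value before a query with the sum of its values after the two possible answers. If the version space is much the wider body along the query direction, the cut divides the mixed volume almost additively. If the ellipsoid is much the wider, the two squeezes divide it almost additively. In between there is a surplus, but it is controlled by the two neighbouring mixed volumes. The resulting system of inequalities allows only polynomial growth.

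**Theorem 1** *Consider any strategy, any $n\ge0$ and any $\delta>0$. Put $L=d(n+1)^{d-1}$ and $M=L/\delta$.*

*(a) For every prior, with probability at least $1-\delta$,*
$$K_n\subset w+2M E_n\qquad\text{and}\qquad\epsilon_n(\nu)\le M\hat\epsilon_n(\nu)\ \text{ for all }\nu .$$

*(b) For every $\Lambda$-bounded prior, with probability at least $1-2\delta$,*
$$K_n\supset w+\frac{E_n}{\Lambda M}\qquad\text{and}\qquad\epsilon_n(\nu)\ge\frac{\hat\epsilon_n(\nu)}{4\Lambda M}\ \text{ for all }\nu .$$

For a $\Lambda$-bounded prior, taking $\delta=n^{-2}$ and applying the Borel–Cantelli lemma gives

$$\log\epsilon_n(\nu)=\log\hat\epsilon_n(\nu)+O(\log n)$$

almost surely, uniformly in $\nu$. Thus the exponential rate of any query algorithm is exactly that of the recursion (2). The rest of this section proves the theorem.

### 3.1 Mixed volumes

We use the following standard facts about the mixed volume $V(A_1,\dots,A_d)$ of nonempty compact convex sets [Sch14, chapter 5]. The notation $A[j]$ means that $A$ is repeated $j$ times.

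1. $V$ is symmetric and nonnegative, and $V(A[d])=\operatorname{vol}A$. In each argument it is translation invariant, monotone under inclusion, and linear under nonnegative Minkowski combinations. Applying one linear map $T$ to all arguments multiplies $V$ by $|\det T|$. It vanishes if the arguments lie in parallel hyperplanes.
2. If $A_1$ is a segment of length $\ell$, then $V$ is $\ell/d$ times the $(d-1)$-dimensional mixed volume of the orthogonal projections of $A_2,\dots,A_d$ along that segment. In particular, $V$ vanishes if two arguments are parallel segments.
3. If a hyperplane $H$ meets $K$ and divides it into closed parts $K^\pm$, then $\phi(K)=V(K[j],E[d-j])$ satisfies $\phi(K^+)+\phi(K^-)=\phi(K)+\phi(K\cap H)$.
4. If $K$ is a $d$-dimensional polytope with facets $F_i$ and outer unit normals $u_i$, then $d\,V(K[d-1],E)=\sum_i\operatorname{vol}_{d-1}(F_i)\max_{z\in E}u_i\cdot z$.

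Below, $K$ is a nonempty compact convex set and $E$ is a nondegenerate ellipsoid centered at the origin. Put

$$W_j=W_j(K,E)=V(K[j],E[d-j]),$$

so that $W_0=\operatorname{vol}E$ and $W_d=\operatorname{vol}K$. The first lemma shows that $W_1$ controls how long $K$ is relative to $E$, and that $W_{d-1}$ controls how thin it is.

**Lemma 1**

*(i) For every $x$, $\ \mathrm{wd}(K,x)\le d\,(W_1/W_0)\,\mathrm{wd}(E,x)$.*

*(ii) For $r>0$, the set of $z\in K$ with $z+rE\not\subset K$ has volume at most $r\,d\,W_{d-1}$.*

*(iii) For a hyperplane $H$ with unit normal $x$, $\ \mathrm{wd}(E,x)\operatorname{vol}_{d-1}(K\cap H)\le d\,W_{d-1}$.*

**Proof.** (i) After a linear change of coordinates, $E=B$. Since $K$ contains a segment of length $\operatorname{diam}K$, fact 2 gives $dW_1\ge\kappa_{d-1}\operatorname{diam}K$. Also $W_0=\kappa_d\le2\kappa_{d-1}$. Hence $dW_1/W_0\ge\frac12\operatorname{diam}K$, which is the claim.

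(ii) We may assume that $K$ has interior points. Suppose first that it is a polytope, and let $v_i\in E$ maximize $u_i\cdot v_i$. For $z$ in the set in question, the largest $\rho$ with $z+\rho E\subset K$ is less than $r$, and $z+\rho v_i\in F_i$ for some $i$. The set is therefore covered by the prisms $F_i-[0,r]v_i$. Their volumes sum to $r\,d\,W_{d-1}$ by fact 4. For general $K$, apply this to polytopes inside $K$ whose volumes tend to $\operatorname{vol}K$, and use monotonicity.

(iii) Suppose that $F=K\cap H$ is nonempty, and let $v\in E$ maximize $x\cdot v$. By monotonicity and fact 2,
$$dW_{d-1}\ge d\,V(F[d-1],[-v,v])=2(x\cdot v)\operatorname{vol}_{d-1}F.\qquad\square$$

### 3.2 The effect of one query

**Lemma 2** *Let a hyperplane $H$ with normal $x$ meet $K$ and divide it into closed parts $K^\pm$. Suppose that $a=\mathrm{wd}(K,x)/\mathrm{wd}(E,x)>0$. Let $E^\pm$ be $E$ squeezed along $x$ by any factors $q^\pm>0$ with $q^++q^-=1$, and put*
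$$\Delta_j=W_j(K^+,E^+)+W_j(K^-,E^-)-W_j(K,E).$$
*Then $\Delta_0=\Delta_d=0$, and for $0<j<d$,*

$$\Delta_j\le j\,a\,W_{j-1}\qquad\text{and}\qquad\Delta_j\le(d-j)\,a^{-1}W_{j+1}. \tag{4}$$

The second inequality is a form of the cone lemma of [PS18]. The first is its counterpart for the moving ellipsoid.

**Proof.** The cases $j=0$ and $j=d$ say that volumes add.

For the first inequality we ignore the cut. Write $E=\Sigma^{1/2}B$. The point $v=\Sigma x/\sqrt{x^T\Sigma x}$ maximizes $x\cdot v$ over $E$. Let $\Pi z=(x\cdot z)v/(x\cdot v)$, and for $0<q<1$ let $T=I-(1-q)\Pi$. Direct calculation shows that $T\Sigma T^T$ is the update (2) with factor $q$. So $TE$ is the squeezed ellipsoid, and

$$\det T=q,\qquad T^{-1}=I+(q^{-1}-1)\Pi .$$

The segment $\Pi K$ is a translate of $a[-v,v]$, which lies in $aE$. Moreover $T^{-1}K\subset K+(q^{-1}-1)\Pi K$. When we expand by linearity, the terms containing $\Pi K$ twice vanish. Hence

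$$W_j(K,TE)=q\,W_j(T^{-1}K,E)\le q\,W_j+j(1-q)\,a\,W_{j-1}.$$

Add these bounds for $q=q^+$ and $q=q^-$, and use $K^\pm\subset K$.

For the second inequality we ignore the squeeze. Since $E^\pm\subset E$, fact 3 gives $\Delta_j\le W_j(F,E)$, where $F=K\cap H$. Choose a segment $S\subset K$ with $\mathrm{wd}(S,x)=\mathrm{wd}(K,x)$. Let $Q$ be the linear projection onto $x^\perp$ parallel to $S$. Then $E\subset QE+(I-Q)E$, and $(I-Q)E$ is a translate of $a^{-1}S$. Expanding again,

$$W_j(F,E)\le V(F[j],QE[d-j])+(d-j)\,a^{-1}\,V(F[j],S,QE[d-j-1]).$$

The first term vanishes, because its arguments lie in parallel hyperplanes. In the second, fact 2 lets us replace $QE$ by $E$, since the two have the same projection along $S$. As $F$ and $S$ lie in $K$, that mixed volume is at most $W_{j+1}$. $\square$

The geometric mean of the two bounds in (4) does not involve $a$:

$$\Delta_j\le\sqrt{j(d-j)\,W_{j-1}W_{j+1}} . \tag{5}$$

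### 3.3 Summing over the answers

Fix the auxiliary randomness. The strategy is then a binary tree, from which we delete the nodes of prior probability zero. Each node has a closed version space $K$ and a probability $p>0$.

Attach ellipsoids to the nodes as follows. The root has $B$. Each child has its parent's ellipsoid squeezed along the query direction by a *weight* in $(0,1]$, and the weights of two siblings sum to one. Taking the conditional probabilities as weights gives (2). We allow other weights for use in section 4.1.

**Lemma 3** *For any such weights and $0\le j\le d$,*
$$S_j(n):=\frac1{\kappa_d}\sum_{\text{nodes at depth }n}W_j(K,E)\ \le\ (n+1)^{j(d-j)} .$$

**Proof.** We have $S_j(0)=1$. At a node with one child, no $W_j$ increases, by monotonicity. At a node with two children, $K$ contains points with both labels, so Lemma 2 applies. Thus $S_0$ and $S_d$ never increase.

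For $0<j<d$ put $N_j=j(d-j)$. Inequality (5) and the Cauchy–Schwarz inequality give

$$S_j(n+1)\le S_j(n)+\sqrt{N_j\,S_{j-1}(n)\,S_{j+1}(n)} .$$

Since $N_{j-1}+N_{j+1}=2N_j-2$, induction bounds the right side by
$$(n+1)^{N_j}+\sqrt{N_j}\,(n+1)^{N_j-1}\le(n+2)^{N_j}.\qquad\square$$

**Proof of Theorem 1.** It suffices to argue with the auxiliary randomness fixed.

(a) With the weights of (2), a node has $W_0=\kappa_d\,p$. The random variable $R=d\,W_1(K_n,E_n)/W_0(K_n,E_n)$ therefore has mean $dS_1(n)\le L$. Lemma 1(i) gives $K_n-K_n\subset2RE_n$. Together with (1), this yields

$$K_n\subset w+2RE_n,\qquad\epsilon_n(\nu)\le R\,\hat\epsilon_n(\nu),\qquad\mathbb E R\le L. \tag{6}$$

Markov's inequality completes part (a).

(b) Sum Lemma 1(ii) over the nodes at depth $n$ and use the bound on the density:

$$\Pr(w+rE_n\not\subset K_n)\le\Lambda\,r\,d\,S_{d-1}(n)\le\Lambda Lr .$$

For $r=1/(\Lambda M)$ the right side is $\delta$.

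Next put $Y=\Lambda d\,W_{d-1}(K_n,E_n)/(\kappa_d\,p)$, where $p$ is the probability of the node reached. Its mean is $\Lambda dS_{d-1}(n)$. The posterior density is at most $\Lambda/(\kappa_d\,p)$. By Lemma 1(iii), for a unit vector $x$ the posterior density of $x\cdot h$ is at most $Y/(2\sigma_n(x))$.

A real random variable with density at most $b$ has mean distance at least $1/(4b)$ from every point. Substituting in (1), and using homogeneity in $x$, we obtain

$$\epsilon_n(\nu)\ge\frac{\hat\epsilon_n(\nu)}{4Y},\qquad\mathbb E Y\le\Lambda L. \tag{7}$$

By Markov's inequality, $Y\le\Lambda M$ with probability at least $1-\delta$. $\square$

The proof of (7) did not use the values of the weights. It holds for the ellipsoids built from any weights allowed in Lemma 3.

## 4 Consequences and limits

### 4.1 Bisection along arbitrary directions

*Bisection* places each threshold at the posterior median of $w\cdot x_k$, and so gains one bit. A less informative threshold might conceivably leave a shape better suited to later queries, or to the test distribution. We show that such planning never improves the exponential rate.

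For a list of directions $\mathbf x=(x_1,\dots,x_n)$, let $\beta(\mathbf x,\nu)$ be the value of (3) when every $\chi_k$ equals $1/2$. It can be computed before any label is seen.

**Theorem 2** *Let the prior be $\Lambda$-bounded, let $\nu$ be arbitrary, and put $L=d(n+1)^{d-1}$.*

*(a) Bisection along a fixed list $\mathbf x$ has $\ \mathbb E\,\epsilon_n(\nu)\le L\,\beta(\mathbf x,\nu)$.*

*(b) Let $\mathcal X$ be any set of lists. Every strategy whose list of directions always belongs to $\mathcal X$ has*
$$\mathbb E\,\epsilon_n(\nu)\ge\frac1{4\Lambda L}\,\inf_{\mathbf x\in\mathcal X}\beta(\mathbf x,\nu).$$

**Proof.** Part (a) follows from (6), because $\hat\epsilon_n(\nu)=\beta(\mathbf x,\nu)$ is not random. For (b), give every child in the tree the weight $1/2$, regardless of its probability. Then (7) gives $\epsilon_n(\nu)\ge\inf_{\mathcal X}\beta/(4Y)$. By Jensen's inequality, $\mathbb E[1/Y]\ge1/(\Lambda L)$. $\square$

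Take $\mathcal X$ to consist of one list. The mean error of bisection is then within a factor $4\Lambda d^2(n+1)^{2d-2}$ of that of every other way of placing the thresholds. The competitor may know $\nu$ and all future directions, while bisection uses neither. Up to this factor, failures of the kind found in [FSST93] are always due to the directions.

Now let $\mathcal X$ describe any restriction on the available directions. A list that nearly minimizes $\beta$, fixed in advance and bisected, is within essentially the same factor of the best fully adaptive strategy. To reach the best exponential rate, only the thresholds need to depend on the labels.

### 4.2 The exponent is optimal

The polynomial factor in Theorem 1 is real. The ratio of the widths of $K_n$ and $E_n$ can be made to behave like a gambler's fortune in a fair game, with a free restart after each ruin.

**Theorem 3** *Let the prior be uniform on $B$, and let $\eta>0$. There is $c=c(d,\eta)>0$ such that, for every $n\ge1$, some strategy has the following outcome with probability at least $c$:*
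$$\max_x\frac{\mathrm{wd}(K_n,x)}{\mathrm{wd}(E_n,x)}\ge c\,n^{d-1-\eta}\qquad\text{and}\qquad\max_x\frac{\mathrm{wd}(E_n,x)}{\mathrm{wd}(K_n,x)}\ge c\,n^{d-1-\eta}.$$
*For $d=2$ this also holds with $\eta=0$.*

**Proof.** By decreasing $c$, we may assume that $n$ is large. Unused queries can be spent on inputs whose labels are known, which change neither body. Both cutting and squeezing commute with invertible linear changes of coordinates.

*A game on triangles.* Consider a planar version space $K'$ that is a triangle with uniform posterior, and an ellipse $E'$ updated by (2). The ratio $\gamma^2=\operatorname{area}K'/\operatorname{area}E'$ never changes. Put

$$\rho=\gamma^{-1}\max_u\ \mathrm{wd}(K',u)/\mathrm{wd}(E',u).$$

A disc has the largest area among sets of given diameter, so $\rho\ge1$. Let $\varphi=(1+\sqrt5)/2$ and $s=1/\varphi$. In one *round* we choose a maximizing $u$ and make at most three queries.

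1. Unless a side of $K'$ already lies on a level line of $u$, cut along the level line through the middle vertex. The two triangles share a base, so their shares of the area equal their shares of the width. The ratio of widths along $u$ is unchanged.
2. Cut along the level line that lies a fraction $s$ of the way from the apex to the base. With probability $s^2$ the tip remains, and the ratio is multiplied by $s/s^2=\varphi$. Otherwise a trapezoid remains, and the ratio is multiplied by $(1-s)/(1-s^2)=1/\varphi$.
3. If a trapezoid remains, cut it along a diagonal. Both triangles keep its full width along $u$, and the ellipse only shrinks, so the ratio does not decrease.

Thus $\log_\varphi\rho$ stays at or above a random walk on the nonnegative integers started at $0$. The walk moves up with probability $\varphi^{-2}$, and otherwise moves down or stays at $0$. Its mean passage times from $i$ to $i+1$ satisfy $\tau_0=\varphi^2$ and $\tau_i=\varphi^2+\varphi\tau_{i-1}$. Hence $\tau_i=\varphi^3(\varphi^{i+1}-1)$, and level $k$ is reached in mean time at most $\varphi^{k+5}$.

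For an integer $m\ge1$, the mean number of rounds until $\rho\ge m$ is therefore at most $\varphi^6m<18m$. With probability at least $1/2$, $36m$ rounds suffice.

*Separating two axes.* Say that the $d$-dimensional process is in a *box state* if, in suitable linear coordinates, $E$ is the unit ball and $K$ is an axis-parallel box. Let the sides of the box be $2b_1,\dots,2b_d$. Since $\operatorname{vol}K=\operatorname{vol}E$, we have $\prod b_i=\kappa_d/2^d$. Querying the $2d$ faces of a cube inscribed in $B$ leads to a box state with a positive probability that depends only on $d$.

In a box state, choose two coordinates $i,k$ and use only directions in their plane. Such queries act on the planar factor $K'$ of the box and on the corresponding block of $\Sigma$, and leave the rest unchanged. Here $\pi\gamma^2=4b_ib_k$. Cut the rectangle $K'$ along a diagonal, and play at most $36m$ rounds, stopping when $\rho\ge m$.

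If this succeeds, choose planar coordinates in which $E'$ is the unit disc and the longest side of $K'$ is horizontal. That side has length at least $2\gamma m$. The inscribed rectangle that stands on it, with half its length and half the height of the triangle, has half the area of the triangle. With probability $1/2$, three axis-parallel queries make this rectangle the planar version space.

The ellipse remains axis-parallel, with semi-axes at most $1$. After rescaling we have a box state with $b_i\ge\gamma m/2$. Altogether, at most $112m$ queries produce, with probability at least $1/4$, a box state in which

$$b_i/b_k\ge m^2/\pi, \tag{8}$$

while $b_ib_k$ and all other $b_l$ are unchanged. For $d=2$, one such operation with $m$ proportional to $n$ proves the theorem with $\eta=0$.

*Separating all axes.* Put $\theta=\min(1,\eta/d)$, $N=\lceil d^5/\theta\rceil$ and $m=\lfloor(n-2d)/(112N)\rfloor$. In a box state let

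$$\alpha_i=\log_m b_i-\frac1d\sum_l\log_m b_l,$$

so that $\sum\alpha_i=0$. As long as some pair has $|\alpha_i-\alpha_k|<2-\theta$, apply the operation to that pair, up to $N$ times in all. With probability at least $4^{-N}$, every operation succeeds. By (8), for large $m$ each one increases $\sum\alpha_i^2$ by at least

$$\tfrac12\left[(2-\log_m\pi)^2-(2-\theta)^2\right]\ge\theta .$$

If we stop before $N$ operations, the sorted $\alpha_i$ have gaps of at least $2-\theta$. Otherwise $\sum\alpha_i^2\ge d^5$, so some $|\alpha_i|\ge d^2$. In either case, since the $\alpha_i$ sum to zero, both $\max\alpha_i$ and $-\min\alpha_i$ are at least $(d-1)(1-\theta/2)\ge d-1-\eta$. The ratio of widths along coordinate $i$ is $b_i=\frac12\kappa_d^{1/d}m^{\alpha_i}$, and the theorem follows. $\square$

The final version space in this construction is a box, and the Gibbs error along each of its axes is one sixth of the width. So the exponent is also optimal in the two error bounds of Theorem 1.

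### 4.3 A bound for high dimensions

When $n$ bits are spread evenly over the directions, widths shrink by $2^{-n/d}$. This outweighs the factor in Theorem 1 only once $n$ is of order $d^2\log d$. If we measure the discrepancy by volume rather than in the worst direction, the ellipsoid becomes accurate much sooner. The proof applies the potential of [LPS21] to the moving ellipsoid and averages over its scale.

**Theorem 4** *For every prior and every strategy,*
$$\mathbb E\ \frac1d\ln\frac{\operatorname{vol}(K_n+E_n)}{\operatorname{vol}E_n}\le\sqrt{2+4(1+\ln d)\,n/d}\ .$$

The right side is small compared with $n/d$ as soon as $n\gg d\log d$.

**Proof.** For $y\ge0$ put $\lambda=e^{-y}$ and $\Phi_k(y)=\ln[\operatorname{vol}(\lambda K_k+E_k)/\operatorname{vol}E_k]$. At a node with one child, $\Phi$ cannot increase. At a node with two children, let

$$U=\operatorname{vol}(\lambda K+E)=\sum_j\binom dj\lambda^jW_j,$$

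and let $U^\pm$ be the corresponding volumes for the children. Sum each inequality in (4) with these coefficients, using $j\binom dj=(d-j+1)\binom d{j-1}$. Together with $U^\pm\le U$, this gives

$$U^++U^-\le U\left(1+\min\{1,\ d\lambda a,\ d/(\lambda a)\}\right).$$

Let $\chi^\pm$ be the probabilities of the two labels. By concavity of the logarithm, the conditional mean increase of $\Phi(y)$ is

$$\sum_\pm\chi^\pm\ln\frac{U^\pm}{\chi^\pm U}\le\ln\frac{U^++U^-}{U}\le\min\{1,\ d\,e^{-|y-\ln a|}\}.$$

Whatever the value of $a$, the integral of the last expression over $y$ is at most $2(1+\ln d)$. Also $\Phi_0(y)\le d\,e^{-y}$, and $\Phi_n(0)\le\Phi_n(y)+yd$ because $K_n+E_n\subset e^y(\lambda K_n+E_n)$. Integrating over $0\le y\le A$ gives

$$A\,\mathbb E\,\Phi_n(0)\le d+2n(1+\ln d)+dA^2/2 .$$

Divide by $A$ and minimize over $A>0$. $\square$

## 5 Summary and open questions

For linear threshold concepts, a label that carries $g$ bits acts on the version space like a Gaussian measurement of $g$ bits in the same direction. The discrepancy accumulated over $n$ queries is of order at most $n^{d-1}$, and no smaller exponent holds for all strategies. This gives a two-sided relation between information and prediction for constructed and filtered queries alike. It also shows that maximizing information is the right way to place thresholds, as far as exponential rates are concerned.

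The polynomial factor makes Theorem 1 informative mainly when the error decays faster than any power of $n$, so it says little about learning from random inputs. The strategy of Theorem 3 adapts its directions to the labels, and we do not know the best factor for bisection along a fixed list. For thresholded smooth functions the natural directions are the gradients at the target. A long thin version space can then be curved, and our proof does not apply. Finally, (2) makes sense for noisy labels once a gain is assigned to each. Whether it then describes the posterior remains open.

## References

[Das04] S. Dasgupta. Analysis of a greedy active learning strategy. *Advances in Neural Information Processing Systems*, 17, 2004.

[FSST93] Y. Freund, H. S. Seung, E. Shamir, and N. Tishby. Information, prediction, and query by committee. *Advances in Neural Information Processing Systems*, 5, 1993.

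[FSST97] Y. Freund, H. S. Seung, E. Shamir, and N. Tishby. Selective sampling using the query by committee algorithm. *Machine Learning*, 28:133–168, 1997.

[JFS12] B. Jedynak, P. I. Frazier, and R. Sznitman. Twenty questions with noise: Bayes optimal policies for entropy loss. *J. Appl. Probab.*, 49:114–136, 2012.

[Lin56] D. V. Lindley. On a measure of the information provided by an experiment. *Ann. Math. Statist.*, 27:986–1005, 1956.

[LPS21] A. Liu, R. Paes Leme, and J. Schneider. Optimal contextual pricing and extensions. In *Proceedings of SODA*, 2021. arXiv:2003.01703.

[LPV18] I. Lobel, R. Paes Leme, and A. Vladu. Multidimensional binary search for contextual decision-making. *Operations Research*, 66, 2018. arXiv:1611.00829.

[Mac92] D. J. C. MacKay. Information-based objective functions for active data selection. *Neural Comput.*, 4:590–604, 1992.

[Now11] R. D. Nowak. The geometry of generalized binary search. *IEEE Trans. Inform. Theory*, 57, 2011. arXiv:0910.4397.

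[PS18] R. Paes Leme and J. Schneider. Contextual search via intrinsic volumes. In *Proceedings of FOCS*, 2018. arXiv:1804.03195.

[RGR06] A. Ribeiro, G. B. Giannakis, and S. I. Roumeliotis. SOI-KF: Distributed Kalman filtering with low-cost communications using the sign of innovations. *IEEE Trans. Signal Process.*, 54:4782–4795, 2006.

[Sch14] R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*. Second edition, Cambridge University Press, 2014.

[Sho77] N. Z. Shor. Cut-off method with space extension in convex programming problems. *Cybernetics*, 13:94–96, 1977.

[SOS92] H. S. Seung, M. Opper, and H. Sompolinsky. Query by committee. In *Proceedings of COLT*, pages 287–294, 1992.

[TD17] C. Tosh and S. Dasgupta. Diameter-based active learning. In *Proceedings of ICML*, 2017. arXiv:1702.08553.
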